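\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\title{Phase transitions in nonparametric regressions\\ on solutions of unknown differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution of an unknown autonomous system $y'=f(y)$ stays in a fixed cube of dimension $d\ge3$. It is observed with standard Gaussian noise at $n$ uniformly distributed times in $[0,T]$. The field $f$ has derivatives up to an integer order $s\ge2$ bounded by one, $T\ge1$, and $m=n/T\ge3$. We determine the minimax time-averaged squared error for recovering $y$, up to constants that depend only on $s$ and $d$. It is: (i) $m^{-\frac{2s+2}{2s+3}}$ if $T\le m^{\frac{d-1}{2s+3}}$; (ii) $(T^sm^{s+d})^{-\frac{2}{2s+3d}}$ from that horizon up to $T=m^{\frac d{2s}}(\log m)^{1+\frac{3d}{2s}}$; (iii) $\frac1{m\log m}$ for all longer horizons.

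The rate in (iii) cannot be improved by more smoothness or by knowledge of the equation: it is a lower bound for the solutions of one fixed polynomial system. Linear smoothers never improve on the rate in (i), whereas a short sequence of ordinary least squares regressions attains the rate in (ii). The proofs rest on new covering and packing bounds for solutions and flows of smooth vector fields.
\end{abstract}

\section{Introduction}

Many curves that are estimated from the regression model
\begin{equation}\label{eq:model}
Y_i=y(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
are believed to solve an ordinary differential equation (ODE) $y'=f(y)$ whose right-hand side is unknown. The usual theory translates the smoothness of $f$ into bounds on the derivatives of $y$ and then treats $y$ as an arbitrary function obeying those bounds. Zhu and Mirzaei (2021) carry out this translation. It is also the motivation for the generalized H\"older classes in which Zhu (2021) studies phase transitions of the minimax risk.

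The translation discards information. A solution of an autonomous equation that returns near an earlier state must repeat, for a while, what it did before. Over a long record this happens many times, so later observations should help to remove noise from earlier ones. On the other hand, nearby solutions can separate exponentially fast, and the equation must be learned from the same data. What is the knowledge that $y$ solves some smooth equation worth?

We answer this question up to constants in every dimension $d\ge3$, for fields with $s\ge2$ bounded derivatives and under Assumption \ref{as} below. Let $T$ be the length of the record and $m=n/T$ the number of observations per unit of time. Define
\begin{equation}\label{eq:rates}
r_1=m^{-\frac{2s+2}{2s+3}},\qquad r_2=\left(T^sm^{s+d}\right)^{-\frac2{2s+3d}},\qquad r_3=\frac1{m\log m}.
\end{equation}
The minimax rate of the time-averaged mean integrated squared error (MISE) is
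\[
\min\{r_1,r_2\}+r_3 .
\]
As the record grows at a given sampling rate, the problem passes through three regimes.
\begin{itemize}
\item In the ``short horizon'' regime the rate is $r_1$, the classical rate for functions with $s+1$ derivatives. The equation contributes nothing beyond smoothness.
\item In the ``intermediate horizon'' regime the rate is $r_2$, which decreases polynomially in $T$.
\item In the ``long horizon'' regime the rate is $r_3$. This is smaller, by a logarithmic factor, than the cost of estimating one parameter per unit of time. It is also the worst-case rate when $f$ is known.
\end{itemize}
Splines, kernel smoothers and kernel ridge regressions whose tuning does not depend on the responses cannot improve on $r_1$ in any regime.

\section{Overview of the results}

\subsection{Preliminaries}

\textbf{Notation}. The letters $c$ and $C$ denote positive constants that depend at most on $s$ and $d$, and $\precsim,\succsim,\asymp$ denote comparisons up to such constants. The Euclidean norm is $|\cdot|$, and $|\omega-\omega'|_1$ is the Hamming distance on $\{0,1\}^N$. Let $Q=[-1,1]^d$ and $Q'=[-2,2]^d$. For curves on $[0,T]$ and on $[0,h]$ we write
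\[
\|y\|^2=\frac1T\int_0^T|y(t)|^2dt,\qquad |y|_h^2=\frac1h\int_0^h|y(t)|^2dt .
\]
The $\delta$-covering numbers of a class $\mathcal A$ in $\|\cdot\|$ and in the supremum norm are $N_2(\delta,\mathcal A)$ and $N_\infty(\delta,\mathcal A)$.

\begin{definition}[solution classes]
For $s\in\{1,2,\dots,\infty\}$, let $\F_s$ be the class of $C^s$ fields $f:Q\to\R^d$ whose components have all partial derivatives of orders $0,\dots,s$ bounded by one in absolute value. Let $\Y(f)$ be the set of solutions $y:[0,T]\to Q$ of $y'=f(y)$, and let $\Y_s=\bigcup_{f\in\F_s}\Y(f)$.
\end{definition}

The initial value is unknown. We assume no ergodicity, hyperbolicity or coverage of the state space. Unless stated otherwise, $s$ is finite.

By the standard extension theorem for a cube, each $f\in\F_s$ extends to a $C^s$ field on $\R^d$ that is supported in $Q'$ and has derivatives up to order $s$ bounded by a constant $C$. Let $\F_s'$ be the class of all fields with these properties. The flow $\varphi^f_t$ of $f\in\F_s'$ preserves $Q'$.

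\subsection{Contributions}

The minimax rates come from three results about these classes. First, we find the order of the metric entropy of $\Y_s$ jointly in $\delta$ and $T$ for $d\ge3$. Second, for $s\ge2$ and times $h$ up to a small multiple of $\log(1/\delta)$, we show that the flows of all fields in $\F_s'$ have entropy $O((h/\delta)^{d/s})$. Gronwall's inequality would give $e^{Ch}$ in place of $h$, and this improvement is what locates the second transition. Third, we construct a polynomial system whose solutions make a free binary choice of size $\delta$ once in every $O(\log(1/\delta))$ units of time.

\subsection{Related literature and what is new}

Zhu and Mirzaei (2021, Question 2) ask how the size of a class of equations determines the size of its class of solutions. They study scalar equations, including higher order ones, on a fixed interval. One of their upper bounds uses the derivatives of $y$. The other uses a cover of the fields at an accuracy that is exponentially small in the length of the interval. Our Lemma \ref{lm:entropy} answers the question for autonomous systems with $d\ge3$ at every horizon $T\ge1$. Unlike Zhu (2021), we let constants depend on the smoothness, except in Corollary \ref{cor}.

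Lahouel et al.\ (2024) prove an $n^{-1/2}$ bound on the squared error of a trajectory fitted by a kernel method. Paul, Peng and Burman (2016), Sch\"otz (2024), and Sch\"otz and Siebel (2024) study the estimation of $f$ itself. The last two papers use long orbits that fill the state space, an idea that also underlies our Lemma \ref{lm:slow}. For the recovery of $y$, the speed along such an orbit must be tuned to the horizon.

Lalley (1999) and Lalley and Nobel (2006) show that homoclinic pairs of orbits prevent consistent denoising of chaotic systems under Gaussian noise. The rate $r_3$ gives the worst-case size of the error that remains. Horseshoes near a homoclinic tangency go back to Gavrilov and Shilnikov (1972); see also Palis and Takens (1993). Time blocks of length $\log(1/\delta)$, and their connection with tangencies, appear in the study of tail entropy (Yomdin, 1991; Burguet, Liao and Yang, 2015). We are not aware of earlier work that identifies $r_2$ or $r_3$ as minimax rates in this problem.

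\subsection{Organization}

Section \ref{sec:rates} states the minimax rates, Section \ref{sec:cover} states the covering and packing bounds, and Section \ref{sec:disc} discusses them. Appendix \ref{app:non} treats $C^1$ fields and scalar measurements. Appendices \ref{app:cover} and \ref{app:rates} contain the proofs, and Appendix \ref{app:supp} collects supporting lemmas.

\section{Minimax optimal rates}\label{sec:rates}

\begin{assumption}\label{as}
In (\ref{eq:model}), the $X_i$ are uniform on $[0,T]$, the $\varepsilon_i$ are standard Gaussian vectors, and all of these variables are independent. Moreover, $T\ge1$ and $m=n/T\ge3$.
\end{assumption}

For a class $\mathcal A$ of curves, write $\Risk(\mathcal A)=\inf_{\hat y}\sup_{y\in\mathcal A}\E\|\hat y-y\|^2$, where the infimum is over all estimators. In particular, $\Risk(\Y(f))$ is the minimax risk when $f$ is known.

\subsection{Mean integrated squared error rates}

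\begin{theorem}[lower bounds]\label{th:lower}
Let Assumption \ref{as} hold and let $d\ge3$.

(i) For $s\ge2$, $\Risk(\Y_s)\succsim\min\{r_1,r_2\}+r_3$.

(ii) There is a polynomial field $f_*\in\F_\infty$, not depending on $n$ or $T$, such that $\Risk(\Y(f_*))\succsim n^{-1}+r_3$.
\end{theorem}

\subsubsection*{The intuition}

Cut $[0,T]$ into blocks of length $h\le1$. If $f$ is known to accuracy $\eta$, then $y$ is determined to accuracy $h\eta$ by one initial value per block. Describing $f$ to that accuracy takes $\eta^{-d/s}$ parameters. This suggests the risk
\[
(h\eta)^2+\frac{\eta^{-d/s}+T/h}{n},
\]
whose minimum over all $h,\eta>0$ is of order $r_2$. For long records the minimizing $h$ exceeds one, and instability begins to matter. An initial error of size $m^{-1/2}$ evolves almost linearly for a time of order $\log m$, so blocks can be that long and still carry only $d$ parameters. Near a homoclinic tangency they cannot be longer. The limit $h\asymp\log m$ gives $r_3$.

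\begin{theorem}[upper bounds]\label{th:upper}
Let Assumption \ref{as} hold and let $d\ge1$.

(i) For $s\ge2$, $\Risk(\Y_s)\precsim\min\{r_1,r_2\}+r_3$.

(ii) For every $f\in\F_2$, $\Risk(\Y(f))\precsim n^{-1}+r_3$.
\end{theorem}

Table \ref{tab} summarizes the two theorems. For example, if $d=3$ and $s=2$, the successive rates are $m^{-6/7}$, $T^{-4/13}m^{-10/13}$ and $1/(m\log m)$.

\begin{table}[ht]
\centering
\caption{Minimax MISE rates of $\Y_s$ for $d\ge3$ and $s\ge2$}\label{tab}
\medskip
\begin{tabular}{c|c|c|c}
\hline
 & $T\le T_1$ & $T_1\le T\le T_2$ & $T\ge T_2$\\
\hline
MISE & $m^{-\frac{2s+2}{2s+3}}$ & $(T^sm^{s+d})^{-\frac2{2s+3d}}$ & $(m\log m)^{-1}$\\
\hline
\end{tabular}

\smallskip
{\small where $T_1=m^{\frac{d-1}{2s+3}}$ and $T_2=m^{\frac d{2s}}(\log m)^{1+\frac{3d}{2s}}$.}
\end{table}

\begin{remark}
The rate in Theorem \ref{th:upper}(i) can be attained without knowing $s$. Compute the estimators for all $2\le s\le m$ from half of the sample, clip them to $Q$, and choose among them by least squares on the other half. By Lemma \ref{lm:ls}, the added cost is $O(n^{-1}\log m)$. This is negligible because $n\min\{r_1,r_2\}\ge m^{1/(2s+3)}$. For bounded $m$ there is nothing to prove.
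\end{remark}

\subsubsection*{Iterated least squares}

The estimator that attains $r_3$ searches a very large finite set. Apart from the logarithm, a much simpler procedure suffices. It is a nonparametric relative of iterated principal differential analysis (Poyton et al., 2006) and of integral matching (Dattner and Klaassen, 2015).

Put $h=\min\{1,(mr_2)^{-1}\}$, $K=\lceil(T/h)^{1/d}\rceil$ and $J=\lfloor\log_2m\rfloor$. Let $V$ be the space of real functions on $Q$ that are polynomials of degree less than $s$ on each of $K^d$ congruent subcubes. Take disjoint subsamples of sizes $n_j=\lfloor2^{-j}n\rfloor$, $j=1,\dots,J$. Start from $\hat y_{J+1}=0$, and for $j=J,\dots,1$ do the following.
\begin{enumerate}
\item Divide $[0,T]$ into $\lceil2^jT/h\rceil$ equal blocks. The regressors are the indicators of the blocks and the functions $t\mapsto\int_0^tF(\hat y_{j+1}(u))\,du$, with $F$ ranging over a basis of $V$.
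\item On subsample $j$, regress each coordinate of $Y$ on these regressors by minimum-norm least squares. Clip the fitted functions to $[-1,1]$, and call the resulting curve $\hat y_j$.
\end{enumerate}
No differential equation is solved and no nonconvex criterion is minimized.

\begin{theorem}[iterated least squares]\label{th:iter}
Let Assumption \ref{as} hold and let $d,s\ge1$. Then
\[
\sup_{y\in\Y_s}\E\|\hat y_1-y\|^2\precsim r_2+m^{-1}.
\]
\end{theorem}

For $d\ge3$ and $s\ge2$, this estimator is therefore rate optimal when $T_1\le T\le m^{d/(2s)}$. This is the intermediate regime apart from the logarithmic factor in its upper end $T_2$, and the claim about least squares in the abstract is to be read with that restriction. For all longer horizons, the estimator is within a factor $\log m$ of optimal.

\subsection{Linear smoothers}

Call an estimator \emph{linear} if it is an affine function of $(Y_i)_{i=1}^n$, with coefficients that may depend on $(X_i)_{i=1}^n$.

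\begin{theorem}[linear estimators]\label{th:linear}
Let Assumption \ref{as} hold, and let $d\ge2$ and $s\ge1$. Then
\[
\inf_{\hat y\ \mathrm{linear}}\ \sup_{y\in\Y_s}\E\|\hat y-y\|^2\asymp r_1 .
\]
\end{theorem}

In the long horizon regime, the best linear estimator thus loses a factor $m^{1/(2s+3)}\log m$.

\subsection{Infinitely smooth fields}

\begin{corollary}\label{cor}
Let Assumption \ref{as} hold and let $d\ge3$. Then $\Risk(\Y_s)\asymp\frac1{m\log m}$, with constants that depend only on $d$, in each of the following cases:

(i) $2\le s\le\infty$ and $T\ge m^{d/4}(\log m)^{1+3d/4}$;

(ii) $s=\infty$ and $T\ge(\log m)^{d+2}$.
\end{corollary}

\section{Covering and packing numbers}\label{sec:cover}

Throughout this section $T\ge1$, and $\delta_0,c_0\in(0,1)$ are sufficiently small constants.

\subsection{The solution class}

\begin{lemma}\label{lm:entropy}
Let $d\ge3$, $s\ge1$ and $0<\delta\le\delta_0$. For $q\in\{2,\infty\}$,
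\[
\log N_q(\delta,\Y_s)\asymp\min\left\{T\delta^{-\frac1{s+1}},\ (T/\delta)^{\frac d{s+d}}\right\}+T .
\]
The upper bound holds for all $d\ge1$ and $0<\delta\le1$.
\end{lemma}

The term $T$ shows that global entropy alone cannot give a risk bound below $T/n=1/m$. The next two lemmas go past this barrier by localizing.

\subsection{Flows over logarithmic times}

\begin{lemma}\label{lm:flow}
Let $s\ge2$, $0<\delta\le\delta_0$ and $\frac12\le h\le c_0\log\frac1\delta$. There is a set $\G\subset\F_s'$ with $\log|\G|\precsim(h/\delta)^{d/s}$ such that for every $f\in\F_s'$, some $g\in\G$ satisfies
\[
\sup_{0\le t\le h,\ x\in Q'}|\varphi_t^f(x)-\varphi_t^g(x)|\precsim\delta .
\]
\end{lemma}

\begin{lemma}\label{lm:local}
Let $s,\delta,h$ be as in Lemma \ref{lm:flow} and let $g\in\F_s'$. Let $\D_g$ be a maximal $\delta$-separated set, in $|\cdot|_h$, of the curves $(\varphi^g_t(x))_{0\le t\le h}$, $x\in Q'$. For every curve $z$ and every $R\ge\delta$,
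\[
\#\{w\in\D_g:|w-z|_h\le R\}\le(CR/\delta)^{4d}.
\]
\end{lemma}

\subsection{Two packing sets}

\begin{lemma}[slow orbits]\label{lm:slow}
Let $d\ge2$, $s\ge1$, $0<\delta\le1$ and
\[
N=\left\lfloor\min\left\{T\delta^{-\frac1{s+1}},\ (T/\delta)^{\frac d{s+d}},\ \delta^{-d}\right\}\right\rfloor .
\]
There is a constant $\kappa_0>0$ such that for each $0<\kappa\le\kappa_0$ there are $y_\omega\in\Y_s$, $\omega\in\{0,1\}^N$, with
\[
\|y_\omega-y_{\omega'}\|^2\asymp\kappa^2\delta^2\,|\omega-\omega'|_1/N .
\]
\end{lemma}

\begin{lemma}[orbits near a tangency]\label{lm:tangent}
Let $d\ge3$. There are a polynomial field $f_*\in\F_\infty$ and constants $\lambda>1$, $k_0\ge1$ with the following property. For each integer $k\ge k_0$ and each $T\ge1$, there are an integer $N\asymp1+T/k$ and $y_\omega\in\Y(f_*)$, $\omega\in\{0,1\}^N$, with
\[
\lambda^{-k}\,\frac{|\omega-\omega'|_1}T\precsim\|y_\omega-y_{\omega'}\|^2\precsim\lambda^{-k}\,\frac NT .
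\]
Moreover, $f_*$ extends from $Q$ to a $C^1$ field on $\R^d$ whose components and first partial derivatives are bounded by one.
\end{lemma}

\section{Discussions}\label{sec:disc}

\subsection{Implications for applied work}

For short records, smoothing the data without reference to the equation is rate optimal. For longer records, it pays to pool observations that are close in the state space although far apart in time, and Theorem \ref{th:iter} does so with standard regression tools. Zhu (2021) advises against exploiting more than two degrees of smoothness. Corollary \ref{cor}(i) supports similar advice for a different reason: on long records, derivatives of $f$ beyond the second do not improve the worst-case rate. Theorem \ref{th:non} shows that the second derivative does matter.

\subsection{Open questions}

We do not know whether the factor $1/\log m$ can be attained in polynomial time when $f$ is unknown. We have not tracked the dependence of the constants on $s$ and $d$ in the first two regimes. It would also be useful to know the long horizon risk of particular systems, such as the Lorenz equations.

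\appendix

\section{Minimax optimal rates in non-standard cases}\label{app:non}

The logarithmic gain disappears if $f$ has only one bounded derivative, or if we measure only an unknown scalar function of the state. Let $\mathcal Z_s$ be the class of real functions $\psi\circ y$, where $y\in\Y_s$ and $\psi\in C^{s+1}(Q)$ has all partial derivatives of orders $0,\dots,s+1$ bounded by one. For this class, the responses in (\ref{eq:model}) are scalar and the target is $\psi\circ y$.

\begin{theorem}\label{th:non}
Let Assumption \ref{as} hold and let $d\ge3$.

(i) For $s=1$, $\Risk(\Y_1)\asymp\min\{r_1,r_2\}+m^{-1}$.

(ii) For $s\ge1$, $\Risk(\mathcal Z_s)\asymp\min\{r_1,r_2\}+m^{-1}$.
\end{theorem}

\section{Proofs for Section \ref{sec:cover}}\label{app:cover}

Let $L\ge1$ be a constant that bounds $|f|$, $\|Df\|$ and, when $s\ge2$, $\|D^2f\|$ over $\F_s'$. We use three standard facts.

\begin{itemize}
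\item[(F1)] If $y'=f(y)$ and $z'=g(z)$ with $g\in\F_s'$, and $|f-g|\le\eta$ along $y$, then Gronwall's inequality gives
\[
|z(t)-y(t)|\le e^{L|t|}|z(0)-y(0)|+\eta\,(e^{L|t|}-1)/L .
\]
\item[(F2)] For $f\in\F_s'$ and $x\in Q'$, the $t$-derivatives of $\varphi_t^f(x)$ up to order $s+1$ are bounded by $C$. Its $x$-derivatives up to order $s$ are bounded by $Ce^{C|t|}$. These bounds follow by differentiating the equation.
\item[(F3)] For $0<\eta\le1$, the restrictions of $\F_s'$ to a cube of side $\rho\le4$ can be divided into at most $\exp\{C\rho^d\eta^{-d/s}+C\log(2/\eta)\}$ sets of diameter at most $\eta$ in the supremum norm. To see this, round the Taylor coefficients of order less than $s$ at the center, and apply the entropy bound of Kolmogorov and Tikhomirov (1959) to the remainder, rescaled to the unit cube and divided by $\rho^s$.
\end{itemize}

\subsection{Proof for Lemma \ref{lm:entropy}}

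\textbf{The upper bound}. By (F2) and the one-dimensional Kolmogorov--Tikhomirov bound on each unit interval, $\log N_\infty(\delta,\Y_s)\precsim T\delta^{-1/(s+1)}$.

Next put $h=\min\{1,(\delta^dT^s)^{1/(s+d)}\}$. Given $y\in\Y(f)$, choose $g$ from a $(\delta/h)$-cover of $\F_s'$ with $|f-g|\le\delta/h$. Let $p_j$ be a point of $\delta\Z^d$ nearest to $y(jh)$. By (F1), the curve equal to $\varphi^g_{t-jh}(p_j)$ on $[jh,(j+1)h)$ is uniformly within $C\delta$ of $y$. In particular $|p_{j+1}-\varphi^g_h(p_j)|\le C\delta$, so $p_{j+1}$ has at most $C$ possible values given $g$ and $p_j$. The logarithm of the number of such curves is at most a constant times
\[
(h/\delta)^{d/s}+\log(2/\delta)+T/h\precsim(T/\delta)^{d/(s+d)}+T .
\]
Rescaling $\delta$ by a constant gives the claim.

\textbf{The lower bound}. By the Varshamov--Gilbert lemma, $\{0,1\}^N$ contains $e^{cN}$ points at mutual distances at least $N/8$. Lemma \ref{lm:tangent} with $k=k_0$ then gives $\log N_2(\delta,\Y_s)\succsim T$ for $\delta\le\delta_0$. Lemma \ref{lm:slow}, with $\delta$ multiplied by a large constant, gives a lower bound of the order of the minimum of its three terms. The term $\delta^{-d}$ is harmless: if $(T/\delta)^{d/(s+d)}\ge T$, then $T\le\delta^{-d/s}$, and so $(T/\delta)^{d/(s+d)}\le\delta^{-d/s}\le\delta^{-d}$. \qed

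\subsection{Proof for Lemma \ref{lm:flow}}

An orbit either moves far enough to cross a grid of hyperplanes, or it is almost stationary. In the first case it suffices to describe the flow started from the hyperplanes. In the second case errors grow quickly only on a set of small volume, where we can afford a finer description of $f$.

Let $\rho=1/\lceil Ae^{Ah}\rceil$, where $A$ is a large constant, and let $\eta=\delta e^{-Lh}$. The hyperplanes $\{x_i\in\rho\Z\}$ cut $Q'$ into cells of side $\rho$. Let $W$ be the part of their union that lies in $Q'$. Put $C_1=\sqrt d+L^2$. Call a cell \emph{critical} for $f$ if it contains a point at which
\[
|f|\le C_1\sqrt\rho\qquad\text{and}\qquad\max_{i,j}|\partial_jf_i|\ge1/h .
\]

\textbf{Step 1: the critical cells have total volume at most $Ch^2\sqrt\rho$}. For large $A$ they are contained in
\[
B=\left\{x\in Q':|f(x)|\le C\sqrt\rho,\ \max_{i,j}|\partial_jf_i(x)|\ge\frac1{2h}\right\}.
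\]
Cover $Q'$ by $O(h^d)$ cubes of side $c/h$. If such a cube meets $B$, then the bound on $D^2f$ shows that some $\partial_jf_i$ has absolute value at least $1/(4h)$ on the whole cube. Within that cube, $B$ meets each line in direction $j$ in a set of length at most $Ch\sqrt\rho$. Hence the volume of $B$ is at most $Ch^d\cdot h^{-(d-1)}\cdot h\sqrt\rho$.

\textbf{Step 2: counting}. We divide $\F_s'$ into groups such that any $f,g$ in one group satisfy:
\begin{itemize}
\item[(a)] $|f-g|\le\delta/h$ everywhere;
\item[(b)] $f$ and $g$ have the same critical cells, and $|f-g|\le\eta$ on these cells;
\item[(c)] $|\varphi^f_\tau(p)-\varphi^g_\tau(p)|\le\eta$ for all $p\in W$ and $|\tau|\le h$.
\end{itemize}
We bound the logarithm of the number of groups needed for each requirement and take the common refinement.

By (F3), requirement (a) costs $C(h/\delta)^{d/s}$. By (F3) and Step 1, listing the critical cells and describing $f$ on them costs at most
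\begin{equation}\label{eq:costb}
C\rho^{-d}\log(2/\eta)+Ch^2\sqrt\rho\,e^{Lhd/s}\delta^{-d/s}.
\end{equation}
We fix $A$ so large that the second term is $O(\delta^{-d/s})$.

For (c), note that $W$ is a union of $O(1/\rho)$ cubes of dimension $d-1$. On each of them, interpolate $(\tau,p)\mapsto\varphi^f_\tau(p)$ by piecewise tensor product polynomials of degree $s$ in $\tau$ and degree $s-1$ in each coordinate of $p$. Use mesh size $c\eta^{1/(s+1)}$ in $\tau$ and $ce^{-Ch}\eta^{1/s}$ in $p$. If $I_1,\dots,I_d$ are the univariate interpolation operators, then
\[
1-I_1\cdots I_d=\sum_{i=1}^dI_1\cdots I_{i-1}(1-I_i).
\]
The $I_i$ are bounded in the supremum norm, so (F2) makes the interpolation error at most $\eta/4$. Rounding the values at the nodes to multiples of $c\eta$ adds at most $\eta/4$. Since $\frac{d-1}s+\frac1{s+1}=\frac ds-\frac1{s(s+1)}$, requirement (c) costs at most
\begin{equation}\label{eq:costc}
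Ce^{Ch}\,\delta^{-\frac ds+\frac1{s(s+1)}}\log(1/\delta).
\end{equation}
If $c_0$ is small, both (\ref{eq:costc}) and the first term of (\ref{eq:costb}) are $O(\delta^{-d/s})$. Let $\G$ contain one field from each group. Then $\log|\G|\precsim(h/\delta)^{d/s}$.

\textbf{Step 3: accuracy}. Let $f,g$ be in one group and $x\in Q'$. Put $y(t)=\varphi^f_t(x)$ and $z(t)=\varphi^g_t(x)$ for $0\le t\le h$.

Suppose that $p=y(t_0)\in W$ for some $t_0$. By (c), the $g$-orbit $\varphi^g_{t-t_0}(p)$ is within $\eta$ of $y(t)$ on $[0,h]$. At $t=0$ it is within $\eta$ of $x$, so by (F1) it stays within $\delta$ of $z$. Thus $|z-y|\le2\delta$.

Otherwise $y$ stays in one cell. If the cell is critical, then (b) and (F1) give $|z-y|\le\delta$.

Suppose that the cell is not critical. For each $t\in[0,h]$, one of the times $t\pm\sqrt\rho$ lies in $[0,h]$. Taylor's formula and $|y''|\le L^2$ give $|y'(t)|\sqrt\rho\le\sqrt d\,\rho+L^2\rho$, that is, $|f(y(t))|\le C_1\sqrt\rho$. As the cell is not critical, $\|Df(y(t))\|\le d/h$. By (a),
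\[
|z'-y'|\le|g(z)-f(z)|+|f(z)-f(y)|\le\frac\delta h+\frac dh|z-y|+L|z-y|^2 .
\]
As long as $|z-y|\le1/h$, Gronwall's inequality yields $|z-y|\le e^{d+L}\delta$. This is less than $1/h$ when $\delta_0$ is small, so the bound holds on all of $[0,h]$. \qed

\subsection{Proof for Lemma \ref{lm:local}}

Let $\Phi(x)=(\varphi^g_t(x))_{0\le t\le h}$. By (F1) and (F2), there is $M=Ce^{Ch}\ge1$ such that for $x,x_0\in Q'$,
\begin{gather*}
M^{-1}|x-x_0|\le|\Phi(x)-\Phi(x_0)|_h\le M|x-x_0|,\\
|\Phi(x)-\Phi(x_0)-D\Phi(x_0)(x-x_0)|_h\le\tfrac12M|x-x_0|^2 .
\end{gather*}
For small $c_0$ and $\delta_0$ we have $64M^7\delta\le1$.

Suppose first that $8M^3R^2\le\delta$, and let $\Phi(x_0)$ be one of the points to be counted. Any other such point $\Phi(x)$ has $|x-x_0|\le2MR$, so it is within $2M^3R^2\le\delta/4$ of its linearization at $x_0$. The linearizations are $\delta/2$-separated and lie in a ball of radius $3R$ in an affine space of dimension at most $d$. Their number is at most $(CR/\delta)^d$.

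If $8M^3R^2>\delta$, then $(R/\delta)^4>(64M^6\delta^2)^{-1}\ge M/\delta$. The initial values of the members of $\D_g$ are $\delta/M$-separated, so $|\D_g|\le(CM/\delta)^d\le(CR/\delta)^{4d}$. \qed

\subsection{Proof for Lemma \ref{lm:slow}}

The torus $(\R/\Z)^{d-1}$ embeds in $\R^d$ as a hypersurface. Taking a tubular neighborhood, fix a smooth embedding of $\mathcal M=(\R/\Z)^{d-1}\times[-2,2]$ into the interior of $Q$. It changes distances and $C^s$ norms by at most constant factors, so we work on $\mathcal M$.

Let $K=\lceil A\max\{N^{1/d},N/T\}\rceil$, where $A\ge2$ is a large constant. Put
\[
\alpha=(1,K^{-1},\dots,K^{-(d-1)}),\qquad x(\theta)=\theta\alpha/K\in\mathcal M,\qquad-\tfrac12\le\theta\le N-\tfrac12 .
\]
The points $x(0),\dots,x(N-1)$ are $1/K$-separated in the maximum distance. Indeed, if $0<|j-j'|<K^d$, write $j-j'=K^pq$ with $0\le p\le d-1$ and $K\nmid q$. Then the coordinates with index $p+1$ differ by $q/K$, which is at distance at least $1/K$ from $\Z$.

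Let $\psi_0:\R^d\to[0,1]$ be smooth, even, supported in $(-\frac14,\frac14)^d$, and equal to one on $[-\frac18,\frac18]^d$. Put $\psi(u)=u_1\psi_0(u)$. Let $\chi$ be smooth, supported in $(-2,2)$, and equal to one on $[-1,1]$. With $v=N/(KT)$ and $\rho=\kappa K\delta$, define
\[
f_\omega(x)=\frac{\chi(x_d)\,v\,\alpha}{1+\rho\sum_{j=0}^{N-1}\omega_j\,\psi\big(K(x-x(j))\big)} .
\]
The definition of $N$ gives $v\le1/A$, $\rho\le2A\kappa$, and
\[
v\rho K^s\le\kappa(2A)^s\,\delta\max\left\{N^{1+s/d}/T,\ (N/T)^{s+1}\right\}\le\kappa(2A)^s .
\]
The bumps have disjoint supports, so when $\rho\le1$ the $C^s$ norm of $f_\omega$ is at most $C(v+v\rho K^s)$. Choose $A$ large and then $\kappa_0$ small. Each $f_\omega$, transported to $Q$ and extended by zero, then belongs to $\F_s$.

If $|\theta-j|\le\frac12$, then $x(\theta)$ is within $1/(2K)$ of $x(j)$, so it meets no bump other than the $j$th. Let $\Psi(u)=\int_{-1/2}^u\psi(w\alpha)\,dw$. Because $\psi$ is odd, $\Psi(\frac12)=0$. Also $|\Psi|\le1$, and $\Psi\le-3/512$ on $[-\frac1{16},\frac1{16}]$. The solution started from $x(-\frac12)$ is $y_\omega(t)=x(\theta_\omega(t))$, where separation of variables gives
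\[
\theta_\omega(t)+\rho\,\omega_j\Psi(\theta_\omega(t)-j)=\frac{Nt}T-\frac12,\qquad\frac{jT}N\le t\le\frac{(j+1)T}N .
\]
On this time interval, $y_\omega$ depends on $\omega_j$ only. Changing $\omega_j$ moves it by at most $C\rho/K$. It moves it by at least $c\rho/K$ on a fixed fraction of the interval, since $\theta_\omega'\asymp N/T$. As $\rho/K=\kappa\delta$, the lemma follows. \qed

\subsection{Proof for Lemma \ref{lm:tangent}}

We take $d=3$; further coordinates are held at zero. We use two classical results about a hyperbolic saddle fixed point of a $C^2$ diffeomorphism of a planar domain. Compact parts of its stable and unstable manifolds depend continuously on the map in the $C^2$ topology (Palis and Takens, 1993, Appendix 1). Near the saddle, the map is $C^1$ conjugate to its linear part (Hartman, 1960).

\textbf{Step 1: a smooth model}. Choose smooth functions $p$ and $q_\mu$, with $q_\mu$ affine in $\mu\in[-1,1]$, such that $p(u)=0$ for $u\le\frac52$, $q_\mu(w)=0$ for $w\le\frac12$, and
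\[
p(3+a)=\tfrac34+a,\qquad q_\mu(\tfrac34+a)=a^2+\mu-3-a\qquad(|a|\le\tfrac18).
\]
Let $H^0_\mu$ be the result of applying, in this order, the maps
\[
(u,w)\mapsto(2u,w/4),\qquad(u,w)\mapsto(u,w+p(u)),\qquad(u,w)\mapsto(u+q_\mu(w),w).
\]
Near $[-1,1]^2$, $H_\mu^0$ equals the first map. The origin is therefore a saddle whose stable manifold contains $\{0\}\times[-1,1]$ and whose unstable manifold contains $[-2,2]\times\{0\}$. Moreover,
\begin{equation}\label{eq:fold}
H^0_\mu\left(\tfrac{3+a}2,0\right)=\left(a^2+\mu,\ \tfrac34+a\right),\qquad|a|\le\tfrac18 .
\end{equation}
Each of the three maps is the time-one map of a smooth planar field. Multiply these fields by $2\pi$-periodic bumps in a variable $\theta$, with integral one and successive disjoint supports in $(0,2\pi)$, and add them. This gives a smooth system $\theta'=1$, $(u,w)'=V_\mu(\theta,u,w)$ whose time-$2\pi$ map from $\theta=0$ is $H^0_\mu$.

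\textbf{Step 2: a polynomial field}. Choose $B$ so that solutions started at $\theta=0$ in $[-4,4]^2$ satisfy $|u|,|w|\le B-1$ for one period. Embed the solid torus $\{|u|,|w|\le B\}$ in $Q$ by
\[
x=\left(\left(\tfrac12+\tfrac u{4B}\right)\cos\theta,\ \left(\tfrac12+\tfrac u{4B}\right)\sin\theta,\ \tfrac w{4B}\right).
\]
The system takes the form
\begin{equation}\label{eq:poly}
x'=\big(-x_2+x_1P_\mu(x),\ x_1+x_2P_\mu(x),\ R_\mu(x)\big),
\end{equation}
where $P_\mu$ and $R_\mu$ are smooth near the solid torus and affine in $\mu$. Replace them by polynomials, again affine in $\mu$, that are sufficiently close to them in $C^2$ on the solid torus. Every field of the form (\ref{eq:poly}) has $\theta'=1$. Hence the return time to $\{\theta=0\}$ is still exactly $2\pi$. The new return map $H_\mu$ is as close to $H_\mu^0$ in $C^2([-4,4]^2)$ as we wish, uniformly in $\mu$.

The saddle persists, with eigenvalues $\lambda$ near $2$ and $\nu$ near $\frac14$, so that $0<\lambda\nu<1$. Its stable manifold contains a graph $u=S_\mu(w)$, $|w|\le1$, and its unstable manifold contains a graph $w=U_\mu(u)$, $|u|\le2$. The functions $S_\mu$ and $U_\mu$ are small in $C^2$ and continuous in $\mu$. Put $\zeta(u,w)=u-S_\mu(w)$ and
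\[
z(a)=\left(\tfrac{3+a}2,\ U_\mu\left(\tfrac{3+a}2\right)\right),\qquad\Delta_\mu(a)=\zeta\big(H_\mu(z(a))\big).
\]
By (\ref{eq:fold}), $\Delta_\mu$ is $C^2$-close to $a^2+\mu$ on $[-\frac18,\frac18]$. The intermediate value theorem gives a $\mu$ with $\min\Delta_\mu=0$. The minimum is attained at an interior point $a_*$, and
\begin{equation}\label{eq:quad}
\Delta_\mu(a)\asymp(a-a_*)^2 .
\end{equation}
Fix this $\mu$ and write $H=H_\mu$. Let $f_*$ be the field (\ref{eq:poly}) multiplied by a small positive constant. A polynomial has finitely many nonzero derivatives, so we can arrange that $f_*\in\F_\infty$ and that a smooth cutoff gives the required extension. The return time of $f_*$ is a constant $\tau\ge2\pi$.

\textbf{Step 3: coordinates}. Take $C^1$ coordinates $(\xi,\eta)$ on a small box around the saddle in which $H(\xi,\eta)=(\lambda\xi,\nu\eta)$. Both $\xi$ and $\zeta$ vanish on the local stable manifold and have nonzero gradients. We may therefore orient $\xi$ so that $\xi/\zeta\asymp1$ off that manifold.

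The orbit of $z(a_*)$ tends to the saddle in both directions of time. Choose a backward iterate $(\xi_0,0)$ and a forward iterate $(0,\eta_0)$ in the interior of the box, and let $r$ be the number of steps between them. The backward orbit lies on the branch of the unstable graph where $\zeta>0$, so $\xi_0>0$. For small $(a,b)$, let $\Gamma(a,b)=H^r(\xi_0+a,b)$, written in the coordinates $(\xi,\eta)$. The map $\Gamma=(\Gamma_1,\Gamma_2)$ is Lipschitz, and $\Gamma(0,0)=(0,\eta_0)$.

Near the stable graph, $H$ multiplies $\zeta$ by a factor close to $2$, because $\zeta\circ H$ vanishes on the graph and has $u$-derivative close to $2$. Also, an iterate of $H$ maps the $\xi$-axis near $\xi_0$ diffeomorphically onto the unstable graph near $z(a_*)$. Thus (\ref{eq:quad}) gives constants $0<c_1\le C_1$ such that, for small $a$,
\begin{equation}\label{eq:gamma}
c_1a^2\le\Gamma_1(a,0)\le C_1a^2 .
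\end{equation}

\textbf{Step 4: periodic orbits}. Let $\delta=\lambda^{-k/2}$, $N\ge1$ and $\omega\in\{0,1\}^N$, with indices $l$ taken modulo $N$. Define $0<\alpha_-<\alpha_+$ by $C_1\alpha_-^2=\xi_0/2$ and $c_1\alpha_+^2=2\xi_0$. For $\alpha_l\in[\alpha_-,\alpha_+]$ and $|\beta_l|\le|\eta_0|+1$, put $a_l=(-1)^{\omega_l}\delta\alpha_l$ and $b_l=\nu^k\beta_l$. Consider the $2N$ continuous functions
\[
E_l=\lambda^k\Gamma_1(a_l,b_l)-\xi_0-a_{l+1},\qquad E_l'=\beta_l-\Gamma_2(a_{l-1},b_{l-1}).
\]
We have
\[
E_l=\lambda^k\Gamma_1(a_l,0)-\xi_0+O\big((\lambda\nu)^k+\delta\big),\qquad E'_l=\beta_l-\eta_0+O(\delta).
\]
Let $k\ge k_0$, where $k_0$ is large and does not depend on $N$ or $\omega$. By (\ref{eq:gamma}), $E_l<0$ when $\alpha_l=\alpha_-$ and $E_l>0$ when $\alpha_l=\alpha_+$. Likewise, $E_l'$ has the sign of $\beta_l$ when $|\beta_l|=|\eta_0|+1$. By the Poincar\'e--Miranda theorem, these functions have a common zero.

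At this zero, put $p_l=(\xi_0+a_l,b_l)$. Then $\beta_l=\eta_0+O(\delta)$ and
\[
H^{r+j}(p_l)=\big(\lambda^{j-k}(\xi_0+a_{l+1}),\ \nu^j\beta_{l+1}\big),\qquad0\le j\le k .
\]
These points lie in the coordinate box, and the last one is $p_{l+1}$. We have found a periodic orbit made of $N$ excursions of $r+k$ steps each.

Compare the $l$th excursions for two labels $\omega$ and $\omega'$. Their distance is $O(\delta)$ during the first $r$ steps, and $O(\delta(\lambda^{j-k}+\nu^j))$ at step $r+j$. The squared distances over the excursion therefore sum to $O(\delta^2)$, uniformly in $k$. If $\omega_l\ne\omega_l'$, the starting points of the two excursions are at distance at least $2\alpha_-\delta$.

\textbf{Step 5: continuous time}. Take $N=\lceil T/((r+k)\tau)\rceil$, and let $y_\omega$ be the solution of $y'=f_*(y)$ started from $p_0$. It is periodic and stays in $Q$. By Gronwall's inequality, the distance between two such solutions changes by at most a constant factor over a time $\tau$. Step 4 gives $\int_0^T|y_\omega-y_{\omega'}|^2\precsim N\delta^2$.

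The times $t_l=l(r+k)\tau$, $0\le l<N$, lie in $[0,T]$. The intervals $[t_l-1,t_l+1]\cap[0,T]$ are disjoint and have length at least one. Each $l$ with $\omega_l\neq\omega'_l$ thus contributes at least $c\delta^2$ to the integral. \qed

\section{Proofs for Section \ref{sec:rates} and Appendix \ref{app:non}}\label{app:rates}

The following equivalences, valid for $\delta,h>0$, are read off from (\ref{eq:rates}):
\begin{align}
\delta^2\le r_1&\iff n\delta^2\le T\delta^{-1/(s+1)},\label{eq:e1}\\
\delta^2\le r_2&\iff n\delta^2\le(T/\delta)^{d/(s+d)},\label{eq:e2}\\
h\le(mr_2)^{-1}=(T^{2s}m^{-d})^{\frac1{2s+3d}}&\iff(mh^3)^{\frac d{2s}}\le T/h.\label{eq:e3}
\end{align}
In each line, equality on the left corresponds to equality on the right.

\subsection{Proof for Theorem \ref{th:lower}}

\textbf{Part (ii)}. Apply Lemma \ref{lm:fano} to the family in Lemma \ref{lm:tangent}, with $a^2=\lambda^{-k}N/T$. Since $na^2=m\lambda^{-k}N$, we may take the smallest $k\ge k_0$ for which $m\lambda^{-k}\le c_2$. Then $\lambda^{-k}\asymp1/m$ and $k\asymp\log m$. The risk is at least a constant times
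\[
a^2\asymp\frac1m\left(\frac1T+\frac1{\log m}\right)=\frac1n+r_3 .
\]

\textbf{Part (i)}. Use Lemma \ref{lm:slow} with $\delta^2=\min\{r_1,r_2,n^{-2/(d+2)}\}$. By (\ref{eq:e1}) and (\ref{eq:e2}), $n\delta^2\le2N$. Lemma \ref{lm:fano}, with $a=\kappa\delta$ and $\kappa$ a small constant, gives for every $s\ge1$
\begin{equation}\label{eq:low}
\Risk(\Y_s)\succsim\min\{r_1,r_2,n^{-2/(d+2)}\}.
\end{equation}
To remove the third term, put $\delta_2=\sqrt{r_2}\le1$ and $h=(mr_2)^{-1}$. Equality in (\ref{eq:e3}) gives $n\delta_2^2=T/h=(h/\delta_2)^{d/s}$, so
\[
n\delta_2^{d+2}=(h\delta_2^{s-1})^{d/s}.
\]
If $r_2\ge1/m$, then $h\le1$ and the right side is at most one. If $r_3\le r_2<1/m$ and $s\ge2$, then $h\delta_2^{s-1}\le m^{-1/2}\log m\le1$. In both cases $r_2\le n^{-2/(d+2)}$, and (\ref{eq:low}) gives $\Risk(\Y_s)\succsim\min\{r_1,r_2\}$. Part (ii) gives $\Risk(\Y_s)\succsim r_3$, which also settles the case $r_2<r_3$. \qed

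\subsection{Proof for Theorem \ref{th:upper}}

Theorems \ref{th:iter} and \ref{th:linear}, whose proofs do not use the present theorem, give
\begin{equation}\label{eq:up}
\Risk(\Y_s)\precsim\min\{r_1,\ r_2+m^{-1}\},\qquad s\ge1 .
\end{equation}
For bounded $m$ the zero estimator proves both parts, so let $m$ be large.

\textbf{Step 1: a general bound}. Let $1\le h_0\le\min\{T,\frac{c_0}2\log m\}$. Put
\[
h=T/\lceil T/h_0\rceil\in[h_0/2,h_0],\qquad\delta^2=\frac1{mh_0}.
\]
Since $\delta\le m^{-1/2}$, Lemmas \ref{lm:flow} and \ref{lm:local} apply. Divide $[0,T]$ into $T/h$ blocks of length $h$. Let $\mathcal A\subset\Y_s$, and suppose that a finite set $\G\subset\F_s'$ has the following property. For each $y\in\mathcal A$ there is one $g\in\G$ such that, on every block, $y$ is within $C\delta$ of the $g$-orbit with the same starting point. We claim that
\begin{equation}\label{eq:general}
\Risk(\mathcal A)\precsim\frac1{mh_0}+\frac{\log|\G|}n .
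\end{equation}

Let $\mathcal N$ consist of all curves obtained by choosing $g\in\G$ and then one member of $\D_g$ on each block. Every $y\in\mathcal A$ is within $C\delta$ of $\mathcal N$ in $\|\cdot\|$. Write $y^b$ for the restriction of $y$ to block $b$. Then
\[
n\|z-y\|^2=mh\sum_b|z^b-y^b|_h^2\ge\frac1{2\delta^2}\sum_b|z^b-y^b|_h^2 .
\]
With $c$ as in Lemma \ref{lm:ls}, Lemma \ref{lm:local} gives
\[
\sum_{w\in\D_g}\exp\left(-\frac{c|w-y^b|_h^2}{2\delta^2}\right)\le\sum_{j\ge1}(Cj)^{4d}e^{-c(j-1)^2/2}\le C' .
\]
Multiplying over the blocks and summing over $g$, we obtain
\[
\sum_{z\in\mathcal N}e^{-cn\|z-y\|^2}\le|\G|\,(C')^{T/h}.
\]
Lemma \ref{lm:ls} now yields (\ref{eq:general}) for least squares over $\mathcal N$.

\textbf{Step 2: part (i)}. By (\ref{eq:up}), it suffices to prove $\Risk(\Y_s)\precsim r_2+r_3$ when $r_2<1/m$. Take $h_0=\min\{(mr_2)^{-1},\frac{c_0}2\log m\}$, which lies in $[1,T]$. Take $\G$ from Lemma \ref{lm:flow}. By (\ref{eq:e3}),
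\[
\log|\G|\precsim(h_0/\delta)^{d/s}=(mh_0^3)^{\frac d{2s}}\le T/h_0 .
\]
Hence (\ref{eq:general}) gives $\Risk(\Y_s)\precsim1/(mh_0)\precsim r_2+r_3$.

\textbf{Step 3: part (ii)}. Take $s=2$ and $h_0=\min\{T,\frac{c_0}2\log m\}$, and let $\G$ consist of an extension of $f$. \qed

\subsection{Proof for Theorem \ref{th:iter}}

Let $y\in\Y(f)$ with $f\in\F_s$, and put $e_j=\E\|\hat y_j-y\|^2$. Fix a coordinate $i$. Taylor's theorem gives $F\in V$ with $|F-f_i|\le CK^{-s}$ on $Q$. At stage $j$, consider the function that equals
\[
y_i(b)+\int_b^tF(\hat y_{j+1}(u))\,du
\]
on the block with left endpoint $b$. It lies in the span of the regressors. Within a block, its derivative differs from $y_i'=f_i(y)$ by at most $C(K^{-s}+|\hat y_{j+1}-y|)$. The blocks have length at most $2^{-j}h$. By the Cauchy--Schwarz inequality, its squared distance from $y_i$ in $\|\cdot\|$ is at most
\[
C4^{-j}h^2\left(K^{-2s}+\|\hat y_{j+1}-y\|^2\right).
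\]
There are $O(2^jT/h)$ regressors, and $n_j+1\ge2^{-j}n$. By (\ref{eq:e3}), $h^2K^{-2s}\le1/(mh)$. Subsample $j$ is independent of $\hat y_{j+1}$, so we can apply Lemma \ref{lm:mvz} conditionally on $\hat y_{j+1}$. Using $h\le1$, we get
\[
e_j\le C4^{-j}e_{j+1}+\frac{C4^j}{mh}.
\]
Also $e_{J+1}\le d\le d\,4^{J+1}/(mh)$, because $2^{J+1}\ge m$. Iterating,
\[
e_1\precsim\frac1{mh}\sum_{j\ge1}C^j\,4^{\,j-j(j-1)/2}\precsim\frac1{mh}=\max\{r_2,m^{-1}\}.
\]
This proves the theorem. \qed

\subsection{Proof for Theorem \ref{th:linear}}

\textbf{The upper bound}. Let $(\phi_k)$ be an orthonormal basis, for $\|\cdot\|$, of the piecewise polynomials of degree at most $s$ on $\lceil Tm^{1/(2s+3)}\rceil$ equal intervals. The estimator $\sum_k\big(\frac1n\sum_iY_i\phi_k(X_i)\big)\phi_k$ is linear. Its squared bias is $O(r_1)$ by (F2), and its variance is $O(Tm^{1/(2s+3)}/n)=O(r_1)$.

\textbf{The lower bound}. The risk of a linear estimator is convex in the regression function. Its value at any mixture of members of $\Y_s$ is therefore at most its supremum over $\Y_s$ (compare Donoho, Liu and MacGibbon, 1990).

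Identify the first two coordinates with $\mathbb C$ and set the others to zero. For an integer $K\ge3$, put $a=K^{-s-1}$ and $\Theta(u)=u+a\sin Ku$. Consider the curves
\[
y_{v,\phi}(t)=\tfrac12\exp\{\mathrm i\,\Theta(vt+\phi)\}.
\]
Their angle solves $\theta'=v\,\Theta'(\Theta^{-1}(\theta))$; Sch\"otz and Siebel (2024) use a similar conjugation. The right side is $2\pi$-periodic and has $C^s$ norm at most $Cv$. Multiplying by a radial cutoff, we see that $y_{v,\phi}\in\Y_s$ whenever $0<v\le v_0$, for a constant $v_0$.

We have $e^{\mathrm i\Theta(u)}=\sum_{j\in\Z}J_j(a)e^{\mathrm i(1+jK)u}$, where the $J_j$ are Bessel functions. No frequency $1+jK$ equals $0$ or $-(K+1)$. Averaging $y_{v,\phi}$ over $\phi\in[0,2\pi]$ with density $\{1\pm\cos((K+1)\phi)\}/(2\pi)$ thus gives
\[
\pm b\,e^{\mathrm i(K+1)vt},\qquad b=J_1(a)/4\asymp K^{-s-1}.
\]
So the mixtures include $\pm be_l$, where $e_l(t)=e^{2\pi\mathrm ilt/T}$ and $1\le l\le N=\lfloor v_0KT/(2\pi)\rfloor$. The $e_l$ are orthonormal as curves in $\R^d$.

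Condition on the design. Let $\mathsf A$ be the linear part of the estimator, and let $e_l(X)$ be the vector of values of $e_l$ at the design points, which has squared length $n$. Put $x_l=\langle e_l,\mathsf Ae_l(X)\rangle$, so that $x_l^2\le n|\mathsf A^*e_l|^2$. The conditional risk, averaged over $l$ and the sign, is at least
\[
\frac{b^2}N\sum_l\|e_l-\mathsf Ae_l(X)\|^2+\sum_l|\mathsf A^*e_l|^2\ge\sum_l\left[\frac{b^2}N(1-x_l)^2+\frac{x_l^2}n\right]\ge\left(\frac1{b^2}+\frac nN\right)^{-1}.
\]
Taking $K=\lceil Cm^{1/(2s+3)}\rceil$ with $C$ large makes the right side of order $r_1$. \qed

\subsection{Proof for Corollary \ref{cor}}

The lower bounds follow from Theorem \ref{th:lower}(ii). In case (i), use $\Y_s\subset\Y_2$ and Theorem \ref{th:upper}(i) with $s=2$.

In case (ii), we may assume that $m$ is large. The Taylor polynomial of degree less than $k$ approximates each component of $f\in\F_\infty$ on $Q$ within $d^k/k!$. Taking $k\asymp\log(1/\eta)$ and rounding the coefficients shows that, for small $\eta$, the class $\F_\infty$ has an $\eta$-cover of log-cardinality $O(\log^{d+1}(1/\eta))$. Use (\ref{eq:general}) with $s=2$ and $h_0=\frac{c_0}2\log m$, where $\G$ consists of extensions of such a cover with $\eta=\delta e^{-Lh}\ge m^{-C}$. The required property of $\G$ follows from (F1). We get $\Risk(\Y_\infty)\precsim r_3+(\log m)^{d+1}/(mT)\precsim r_3$. \qed

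\subsection{Proof for Theorem \ref{th:non}}

\textbf{The lower bounds}. Take the family of Lemma \ref{lm:tangent} with $k=k_0$, so that $N\asymp T$. Multiply it by $a=cm^{-1/2}\le1$. For small $c$, Lemma \ref{lm:fano} shows that the family $\{ay_\omega\}$ has minimax risk at least $c'/m$.

The curves $ay_\omega$ solve the equation with field $af_*(x/a)$, where $f_*$ is extended as in Lemma \ref{lm:tangent}. This field belongs to $\F_1$, so $\Risk(\Y_1)\succsim1/m$. The proof of Theorem \ref{th:lower} also showed that $\Risk(\Y_s)\succsim\min\{r_1,r_2\}$ for every $s\ge1$ when $r_2\ge1/m$. This proves the lower bound in (i).

Every coordinate of a member of $\Y_s\cup\{ay_\omega\}$ belongs to $\mathcal Z_s$. Estimating the coordinates separately gives $\Risk(\Y_s\cup\{ay_\omega\})\le d\,\Risk(\mathcal Z_s)$. This proves the lower bound in (ii).

\textbf{The upper bounds}. Part (i) follows from (\ref{eq:up}). For (ii), the members of $\mathcal Z_s$ have $s+1$ bounded derivatives, so the projection estimator in the proof of Theorem \ref{th:linear} has risk $O(r_1)$.

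Suppose now that $r_2\le r_1$. Put $\delta_2^2=r_2$ and $\delta^2=\max\{r_2,1/m\}$. Covering $\psi$ and $y$ separately gives
\[
\log N_\infty(C\delta,\mathcal Z_s)\precsim\delta^{-d/(s+1)}+(T/\delta)^{d/(s+d)}+T .
\]
The last two terms are at most $n\delta^2$, by (\ref{eq:e2}) and the choice of $\delta$. For the first, (\ref{eq:e1}) and (\ref{eq:e2}) give
\[
(T/\delta_2)^{d/(s+d)}=n\delta_2^2\le T\delta_2^{-1/(s+1)},
\]
which means that $T\ge\delta_2^{-(d-1)/(s+1)}$. Hence $n\delta^2\ge(T/\delta_2)^{d/(s+d)}\ge\delta_2^{-d/(s+1)}\ge\delta^{-d/(s+1)}$. By Lemma \ref{lm:ls}, least squares over the cover has risk $O(\delta^2)$. \qed

\section{Additional supporting lemmas}\label{app:supp}

Assumption \ref{as} is in force, except that the sample size in Lemmas \ref{lm:ls} and \ref{lm:mvz} is arbitrary.

\begin{lemma}\label{lm:fano}
Let $N\ge1$, and let curves $y_\omega$, $\omega\in\{0,1\}^N$, satisfy
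\[
c_1a^2|\omega-\omega'|_1/N\le\|y_\omega-y_{\omega'}\|^2\le C_1a^2 .
\]
There are $c_2,c_3>0$, depending only on $c_1$ and $C_1$, such that $na^2\le c_2N$ implies $\Risk(\{y_\omega\})\ge c_3a^2$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between two of the laws is $\frac n2\|y_\omega-y_{\omega'}\|^2\le C_1c_2N/2$. For $N\ge8$, apply the Varshamov--Gilbert lemma and the many-hypotheses bound (Tsybakov, 2009, Lemma 2.9 and Theorem 2.7). For $N<8$, apply the two-point bound (Tsybakov, 2009, Theorem 2.2).
\end{proof}

The next lemma is a localized form of the likelihood argument of Barron and Cover (1991).

\begin{lemma}\label{lm:ls}
Let the regression function $y$ and all members of a finite set $\mathcal N$ take values in $[-2,2]^p$, where $p\le d$. Let $\hat y$ minimize $\sum_i|Y_i-z(X_i)|^2$ over $z\in\mathcal N$. There is a constant $c>0$ such that
\[
c\,\E\|\hat y-y\|^2\le\frac14\min_{z\in\mathcal N}\|z-y\|^2+\frac1n\log\sum_{z\in\mathcal N}e^{-cn\|z-y\|^2}.
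\]
\end{lemma}

\begin{proof}
Let $\Lambda(z)$ be the likelihood ratio of $z$ with respect to $y$. Choose $c$ so that $e^{-u/8}\le1-2cu$ for $0\le u\le16d$. Then
\[
\E\Lambda(z)^{1/2}=\left(\E e^{-|z(X_1)-y(X_1)|^2/8}\right)^n\le e^{-2cn\|z-y\|^2}.
\]
For any $z_0\in\mathcal N$ we have $\Lambda(\hat y)\ge\Lambda(z_0)$, so
\[
cn\|\hat y-y\|^2+\tfrac12\log\Lambda(z_0)\le\log\sum_{z\in\mathcal N}\Lambda(z)^{1/2}e^{cn\|z-y\|^2}.
\]
Take expectations, use Jensen's inequality, and note that $\E\log\Lambda(z_0)=-\frac n2\|z_0-y\|^2$.
\end{proof}

\begin{lemma}\label{lm:mvz}
Let the regression function $y$ be scalar with $|y|\le1$, and let $\mathcal S$ be the span of $D$ fixed bounded regressors. Let $\hat y$ be the minimum-norm least squares fit from $n'$ observations, clipped to $[-1,1]$. Then
\[
\E\|\hat y-y\|^2\le\inf_{z\in\mathcal S}\|z-y\|^2+\frac{16D}{n'+1}.
\]
\end{lemma}

\begin{proof}
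Mourtada, Va\v skevi\v cius and Zhivotovskiy (2021, Theorem 1) prove the following for any distribution of the $D$ regressors. If the conditional second moment of the response is at most $M^2$, then minimum-norm least squares clipped to $[-M,M]$ has expected excess risk at most $8M^2D/(n'+1)$ over the best linear predictor. Here we may take $M^2=2$. Further clipping to $[-1,1]$ can only reduce the distance to $y$.
\end{proof}

\end{document}
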